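\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{Decomposition and Starting Values in Recursive Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the Gaussian maximum likelihood fit of a recursive linear structural equation model depends on its starting values. We first give a polynomial-time graphical algorithm that decides whether, for every positive definite covariance matrix, the fitting function has stationary points and all of them are global minima. Among globally identified models, this holds exactly for those equivalent to a directed acyclic graph, and exactly for those whose estimate is a rational function of the data. We then show that correct specification and infinite data do not remove the problem: globally identified models on four variables have non-global local minima that fit arbitrarily well. Finally, we prove that a model and all models obtained from it by deleting edges are free of spurious stationary points under correct specification if and only if the graph contains no subdivision of the instrumental variable graph.
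\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) is usually estimated by a program that minimizes a fitting function by local search, and the outcome can depend on where the search begins. Chen (2015) cites this as a reason to decide identifiability from the graph, since a badly started program may fail on an identified model. His method alternates c-component decomposition with the removal of descendants and returns formulas for the coefficients, so that no search is needed. These formulas are generally not the maximum likelihood (ML) estimates, however, and likelihood ratio tests and model scores still require the search. The modeler would therefore like to know, again from the graph alone, whether starting values matter.

Only parts of the answer are known. Without correlated errors, the estimate is given by least squares and is rational in the data (see Am\'endola et al., 2024). Drton and Richardson (2004) found multimodal likelihoods in bivariate seemingly unrelated regressions and showed that they disappear in large samples when the model is correct. For models that are linear in the covariance matrix, Zwiernik et al.\ (2017) proved that in large samples the estimate lies, with high probability, in a region where the likelihood is concave. Dagan et al.\ (2022) analyzed the population likelihood of latent trees. For recursive SEMs with correlated errors, Drton et al.\ (2009) gave an algorithm whose limit points are stationary, and described multimodality as typically a matter of small samples or misspecification.

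In this paper, we give graphical answers for recursive (acyclic) models fitted by Gaussian ML. For arbitrary data, a recursive decomposition decides exactly whether the stationary points always exist and are all globally optimal (Theorem \ref{thm:all}). For globally identified models, the same test characterizes the existence of a rational ML estimator (Theorem \ref{thm:rat}).

For correctly specified models, we show that multimodality can persist with infinite data (Theorem \ref{thm:trap}), and we find its cause. A graph and all of its subgraphs are free of the problem if and only if the graph contains no subdivided instrumental variable (Theorem \ref{thm:main}). In that case spurious stationary points are absent whenever the model fits to within an absolute constant. This criterion concerns the whole family of nested models. For one correctly specified model on its own, we obtain an exact criterion in two classes of graphs (Corollary \ref{cor}) and leave the general case open.

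\section{Preliminaries}

Let $G$ be a graph on a set $V$ of $p$ vertices, with directed and bidirected edges and no directed cycle. Two vertices may be joined by one edge of each kind. We write $Pa(v)$ for the parents of $v$, $Sib(v)$ for its neighbors along bidirected edges, and $Pa(C)=\bigcup_{v\in C}Pa(v)$. A \emph{c-component} is a connected component of the bidirected part. A \emph{subgraph} is obtained by deleting edges. A \emph{DAG} is such a graph without bidirected edges.

The model is $X=\Lambda^TX+\epsilon$ with $\Cov(\epsilon)=\Omega$. The entry $\lambda_{uv}$ of $\Lambda$ is zero unless $u\to v$. The matrix $\Omega$ is positive definite, and its off-diagonal entry $\omega_{uv}$ is zero unless $u\leftrightarrow v$. The pairs $\theta=(\Lambda,\Omega)$ form an open convex set $\Theta(G)$, and $\mathcal M(G)$ denotes the set of matrices
\[
\Sigma(\theta)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
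\]
Throughout, $S$ is a positive definite matrix, and the \emph{fitting function} is
\[
F_S(\theta)=\tr\big(\Sigma(\theta)^{-1}S\big)-\log\det\big(\Sigma(\theta)^{-1}S\big)-p .
\]
It is twice the Kullback--Leibler divergence $KL\big(N(0,S)\,\|\,N(0,\Sigma(\theta))\big)$, so it is unchanged by an invertible linear change of variables applied to both distributions. Its \emph{sublevel sets} are the sets $\{F_S<\kappa\}$. A continuous descent path cannot leave a connected component of a sublevel set.

\begin{mydef}
A stationary point of $F_S$ is \emph{spurious} if it is not a global minimizer. The graph $G$ is \emph{safe for $S$} if $F_S$ has a stationary point and has no spurious one.
\end{mydef}

Since $\det(I-\Lambda)=1$ and $\Omega$ is block diagonal, the fitting function splits over the c-components, as the model does in Tian (2005):
\begin{equation}\label{eq:split}
F_S=\sum_C f_C-\log\det S-p,\qquad f_C=\log\det\Omega_{CC}+\tr\big(\Omega_{CC}^{-1}\hat S_C\big),
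\end{equation}
where $\hat S_C=[(I-\Lambda)^TS(I-\Lambda)]_{CC}$. The term $f_C$ involves only $\Omega_{CC}$ and the coefficients of edges into $C$. Different terms share no parameter.

We call $G$ \emph{globally identified} if $\theta\mapsto\Sigma(\theta)$ is injective. A \emph{C-tree rooted at $v$} is a set $A\ni v$ of at least two vertices that is connected by its own bidirected edges, and in which every vertex has a directed path to $v$ inside $A$. We use two results of Drton et al.\ (2011, Theorem 2 and Lemma 2). First, $G$ is globally identified if and only if it has no C-tree. Second, fix a topological order and let $N_v$ be the set of vertices before $v$ that are not its siblings. Then $G$ is globally identified if and only if $\Cov(\epsilon_{N_v},X_{Pa(v)})$ has full column rank for all $v$ and $\theta$.

\begin{lemma}\label{lem:proper}
If $G$ is globally identified, then $\theta\mapsto\Sigma(\theta)$ is a proper immersion into the positive definite cone, with a rational left inverse that has no pole on $\mathcal M(G)$. In particular, the sets $\{F_S\le\kappa\}$ are compact.
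\end{lemma}
\begin{proof}
The coefficients into $v$ solve the linear system $\Cov(\epsilon_{N_v},X_{Pa(v)})\Lambda_{Pa(v),v}=\Cov(\epsilon_{N_v},X_v)$, whose entries depend only on $\Sigma$ and on earlier columns of $\Lambda$. Solving these systems in order by least squares, and setting $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, gives the left inverse. Hence the map is an immersion.

Suppose that $\Sigma(\theta_n)$ has a positive definite limit and that the columns of $\Lambda_n$ before $v$ converge. The corresponding block of $\Omega_n$ then has a positive definite limit, so the limiting system for $v$ has full column rank and column $v$ converges as well. By induction $\theta_n$ converges in $\Theta(G)$, which proves properness.
\end{proof}

\section{Fitting Arbitrary Covariance Matrices}

Chen (2015) breaks up a c-component by marginalizing vertices that have no children in it. This is sound for identification, but it generally changes the ML estimate, because the removed equation carries information about the others. In this section, we isolate the case in which nothing is lost, and we show that a graph is safe for all data exactly when such steps decompose it completely. The step itself replaces bidirected edges by directed ones, as Zhang and Spirtes (2005) and Drton and Richardson (2008) do for ancestral graphs. The main point is the converse.

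\subsection{Removable Vertices}

\begin{mydef}
Let $C$ be a c-component with at least two vertices. A vertex $v\in C$ is \emph{removable} if
\begin{enumerate}[(R1)]
\item $v$ has no child in $C$,
\item every other vertex of $C\cup Pa(C)$ is a parent or a sibling of $v$, and
\item there is no C-tree rooted at $v$ whose other vertices are each joined to $v$ by exactly one edge.
\end{enumerate}
The graph $G^v$ is obtained by replacing each edge $s\leftrightarrow v$ by $s\to v$, keeping one copy if $s\to v$ was already present.
\end{mydef}

Suppose that (R1) and (R2) hold. Then $G^v$ is acyclic. Otherwise $G$ has a directed path from $v$ to another vertex of $C$. The vertex just before its first return to $C$ is not $v$, by (R1), so it is a parent of $v$, by (R2). This gives a cycle in $G$.

Put $C'=C\setminus\{v\}$ and $Q=Pa(v)\cup Sib(v)$. Let $\theta'$ consist of $\Omega'=\Omega_{C'C'}$ and the coefficients into $C'$. Let $\lambda$ be the vector of coefficients into $v$, let $\omega=\Omega_{C'v}$, and let $d=\omega_{vv}-\omega^T\Omega'^{-1}\omega$. Then $(\theta',\lambda,\omega,d)$ are smooth coordinates for the parameters of $C$, in which $\lambda\in\mathbb R^{Pa(v)}$, $\omega\in\mathbb R^{Sib(v)}$ and $d>0$ vary freely. We pad vectors with zeros where needed. Regressing $\epsilon_v$ on $\epsilon_{C'}$ gives $X_v=\mu^TX_Q+\tilde\epsilon_v$, where $\tilde\epsilon_v$ has variance $d$ and is uncorrelated with the errors of all other vertices, and
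\[
\mu=\Psi_{\theta'}(\lambda,\omega):=\lambda+(I-\Lambda)_{QC'}\,\Omega'^{-1}\omega\ \in\mathbb R^Q .
\]
With $f_{C'}$ defined as in \eqref{eq:split}, it follows that
\begin{equation}\label{eq:peel}
f_C=f_{C'}(\theta')+\log d+\frac{S_{vv}-2\mu^TS_{Qv}+\mu^TS_{QQ}\mu}{d}.
\end{equation}

\begin{lemma}\label{lem:onto}
Given (R1) and (R2), the linear map $\Psi_{\theta'}$ is onto for every $\theta'$ if and only if (R3) holds.
\end{lemma}
\begin{proof}
The vertices of $C'$ that are joined to $v$ by exactly one edge form the sets $T=Sib(v)\setminus Pa(v)$ and $N=C'\setminus Sib(v)\subseteq Pa(v)$. A vector $x$ annihilates the image of $\Psi_{\theta'}$ if and only if $x$ is supported on $T$ and $y=\Omega'^{-1}(I-\Lambda)_{QC'}^Tx$ is supported on $N$. Written out,
\begin{equation}\label{eq:xy}
(\Omega'y)_u=x_u-\sum_{t\in T}\lambda_{tu}x_t\qquad(u\in C').
\end{equation}

Suppose that such an $x\ne0$ exists. From any $t\in\supp x$, follow directed edges backwards inside $\supp x$ to a vertex $t_0$ with no parent in $\supp x$. Then $(\Omega'y)_{t_0}=x_{t_0}\neq0$, so $t_0$ has a sibling in $\supp y$. In particular $y\ne0$.

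Now let $K$ be a bidirected component of $\supp y$. We have $\sum_{u\in K}y_u(\Omega'y)_u=y_K^T\Omega'_{KK}y_K>0$, and $x$ vanishes on $K$. By \eqref{eq:xy}, some $t\in\supp x$ has a child in $K$. Hence there are a component $K'$ and a path $K'\leftrightarrow t_0\to\dots\to t\to K$ whose inner vertices lie in $T$. Iterating $K\mapsto K'$ leads to a cycle of components. These components, the inner vertices of their paths, and $v$ form a C-tree, because $T\subseteq Sib(v)$ and $N\subseteq Pa(v)$. So (R3) fails.

Conversely, let $A_0\cup\{v\}$ be a C-tree rooted at $v$ with $A_0\subseteq T\cup N$. We adapt a construction of Drton et al.\ (2011). Choose a spanning tree of directed edges converging to $v$, and let $P\subseteq N$ be the parents of $v$ in that tree. Give coefficient $1$ to the tree edges inside $A_0$ and $0$ to all other edges into $C'$. On $A_0$, let $\Omega'$ be the Laplacian of the bidirected graph plus the diagonal indicator of $T\cap A_0$. On the rest of $C'$, let it be the identity. It is positive definite, since each bidirected component of $A_0$ meets $T$.

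The variable $\sum_{q\in P}X_q=\sum_{u\in A_0}\epsilon_u$ is uncorrelated with $\epsilon_N$, so the square matrix $\Cov(\epsilon_N,X_N)$ is singular. Take $y\neq0$ in its left kernel and put $x=\Cov(X_{C'},y^T\epsilon_N)$. Then $x\neq0$, it satisfies $(I-\Lambda)_{QC'}^Tx=\Omega'y$, and it vanishes on $N$. It also vanishes on $C'\setminus(A_0\cup N)$, where the variables are uncorrelated with $\epsilon_N$. Thus $x$ is supported on $T$, and $\Psi_{\theta'}$ is not onto.
\end{proof}

\subsection{Removal Algorithm}

Algorithm \ref{alg} makes at most $p$ removals. To test (R3), start from $T\cup N\cup\{v\}$ and alternately restrict to the ancestors of $v$ and to the c-component of $v$. The condition holds exactly when only $v$ survives. The running time is therefore polynomial.

\begin{algorithm}[H]
\caption{Decomp-Fit($G$)}\label{alg}
\begin{algorithmic}
\While{$G$ has a c-component $C$ with $|C|\ge2$}
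 \If{$C$ has a removable vertex $v$}
  \State $G\leftarrow G^v$
 \Else
  \State \Return Fail
 \EndIf
\EndWhile
\State \Return $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
The graph $G$ is safe for every $S$ if and only if Algorithm \ref{alg}, with any order of choices, returns a DAG $D$. In that case $\mathcal M(G)=\mathcal M(D)$, and at every stationary point $\Sigma(\theta)$ is the least squares fit of $D$.
\end{theorem}
\begin{proof}
Let $v$ be removable. By Lemma \ref{lem:onto}, replacing $(\lambda,\omega)$ by $\mu$ is a surjective submersion $\Theta(G)\to\Theta(G^v)$ that preserves $\Sigma$. It therefore preserves and reflects both stationarity and optimality. For a DAG, \eqref{eq:split} is a sum of regression problems, and the only stationary point is the least squares minimizer. This proves sufficiency and the last sentence.

For necessity, we may assume that some c-component $C$ with $|C|\geq 2$ has no removable vertex. It is enough to find an $S$ for which $f_C$ has a spurious stationary point. If $G$ were safe for this $S$, the other terms of \eqref{eq:split} would have stationary points, and together these would give a spurious stationary point of $F_S$.

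\emph{Case 1: no vertex satisfies both (R1) and (R2).} Let $K$ be the set of vertices of $C$ with no child in $C$. For each $v\in K$, choose another vertex $n(v)\in C\cup Pa(C)$ that is neither a parent nor a sibling of $v$. No edge with an arrowhead in $C$ joins $v$ and $n(v)$. Let $J$ be the union of the pairs $\{v,n(v)\}$. Let $S_0$ be the Laplacian of the graph that these pairs form on $J$, extended by the identity outside $J$, and put $S=S_0+tI$ with $t>0$.

The matrix $S$ vanishes on every edge with an arrowhead in $C$. Differentiating \eqref{eq:split} shows that $f_C$ is stationary when all coefficients into $C$ are zero and $\Omega_{CC}$ is the diagonal part of $S_{CC}$. Since $S_0$ has a positive diagonal, the value there stays bounded as $t\to0$.

We now find a much better point, using the mechanism for unbounded likelihoods of Drton et al.\ (2019). Choose coefficients, independent of $t$, with $(I-\Lambda)_{VC}\mathbf 1=\mathbf 1_J$. For $q\in Pa(C)$, row $q$ is solved by one edge from $q$ into $C$. Every other row holds automatically, because $K\subseteq J\subseteq C\cup Pa(C)$. Let $\Omega_{CC}=L+tI$, where $L$ is the Laplacian of the bidirected graph on $C$. As $C$ is connected, $\mathbf 1$ is an eigenvector with eigenvalue $t$ and the other eigenvalues stay away from zero. Moreover $\mathbf 1^T\hat S_C\mathbf 1=\mathbf 1_J^TS\mathbf 1_J=t|J|$. Hence $f_C=\log t+O(1)$ at this point, and the stationary point is spurious for small $t$.

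\emph{Case 2: some $v$ satisfies (R1) and (R2) but not (R3).} By Lemma \ref{lem:onto}, there are $\theta'_0$ and $x\ne0$ such that $x$ annihilates the image of $\Psi_{\theta'_0}$. Extend $\theta'_0$ to $\theta_0$ by setting all other edge parameters to $0$ and all other error variances to $1$. Let $S$ agree with $\Sigma(\theta_0)$, except that $S_{Qv}=S_{vQ}^T=tx$ for a small $t>0$.

The function $f_{C'}$ depends on $S$ only through $S_{QQ}$, and $\theta_0$ fits $\Sigma(\theta_0)$ exactly. So $\theta_0'$ is stationary for $f_{C'}$. At $\theta_0$ we have $\mu=0$ and $d=1$. The remaining terms of \eqref{eq:peel} have zero derivative in $d$ and gradient $-2tx$ in $\mu$. This gradient annihilates all changes of $(\lambda,\omega)$, and $\mu$ does not depend on $\theta'$ while $\omega=0$. Thus $\theta_0$ is stationary for $f_C$.

The map $\Psi_{\theta'}$ is onto when $\Lambda=0$ and $\Omega'=I$. By analyticity it is onto for some $\theta'$ arbitrarily close to $\theta'_0$. For such $\theta'$ we can take $\mu=tS_{QQ}^{-1}x$, which lowers the last term of \eqref{eq:peel} by the fixed amount $t^2x^TS_{QQ}^{-1}x$. So the stationary point is spurious.
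\end{proof}

\subsection{Closed-Form Estimates}

For globally identified graphs, failure of the algorithm also rules out uniqueness of the estimate and any rational formula for it. The argument for uniqueness is a relative of classical ones on sets with unique nearest points (see Bauschke et al., 2009).

\begin{theorem}\label{thm:rat}
If $G$ is globally identified, the following are equivalent.
\begin{enumerate}[(i)]
\item Algorithm \ref{alg} succeeds.
\item $\mathcal M(G)=\mathcal M(D)$ for some DAG $D$.
\item $F_S$ has a unique global minimizer for every $S$.
\item There are polynomial maps $a$ and $q\not\equiv0$, with $q$ scalar, such that $a(S)/q(S)$ minimizes $F_S$ whenever $q(S)\ne0$.
\end{enumerate}
If they fail, spurious stationary points occur for a nonempty open set of matrices $S$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:all} gives (i)$\Rightarrow$(ii). Least squares and Lemma \ref{lem:proper} give (ii)$\Rightarrow$(iii) and (ii)$\Rightarrow$(iv).

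Let $\mathcal E$ be the set of pairs $(\theta,S)$ with $\theta$ stationary for $F_S$. Stationarity says that $S-\Sigma(\theta)$ is orthogonal to the tangent space of the model at $\Sigma=\Sigma(\theta)$, for the inner product $\tr(\Sigma^{-1}A\Sigma^{-1}A')$. By Lemma \ref{lem:proper}, $\mathcal E$ is therefore an analytic manifold of dimension $p(p+1)/2$. It is connected, since its fiber over $\theta$ is convex and contains $\Sigma(\theta)$. The pairs in which $\theta$ is a global minimizer form a closed subset $\mathcal E_0$. Minimizers always exist, so by Theorem \ref{thm:all} condition (i) says that $\mathcal E_0=\mathcal E$.

Assume (iii). By properness, the minimizer is continuous in $S$. Its graph $\mathcal E_0$ is then open in $\mathcal E$ by invariance of domain, so $\mathcal E_0=\mathcal E$.

Assume (iv). The graph of $a/q$ is likewise open in $\mathcal E$, so the analytic identity $q(S)\theta=a(S)$ holds on all of $\mathcal E$. Hence $\mathcal E_0$ contains the dense set $\{q(S)\ne0\}$, and again $\mathcal E_0=\mathcal E$.

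Finally, the projection $(\theta,S)\mapsto S$ is a local diffeomorphism of $\mathcal E$ at the pairs $(\theta,\Sigma(\theta))$, and so, by analyticity, on a dense set. If the open set $\mathcal E\setminus\mathcal E_0$ is nonempty, its projection therefore contains an open set.
\end{proof}

\section{Fitting Correctly Specified Models}

The matrices used in Theorem \ref{thm:all} need not fit the model. We now suppose that $S$ lies in or near $\mathcal M(G)$, as it does in large samples from a correct model. One might expect global identification to be enough in this setting, but it is not.

Consider the Verma graph, with edges $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$. It has no C-tree. It is also the model of no direct effect in the two-phase trial that motivates Drton et al.\ (2009). With independent standard normal $\zeta_i$, let $S$ be the covariance matrix of
\[
X_1=\zeta_1,\quad X_2=X_1+\zeta_2,\quad X_3=X_2+\zeta_3/5,\quad X_4=X_3-\zeta_2+\zeta_4/5 .
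\]
After minimizing over $\Omega$, the term $f_{\{2,4\}}$ is, up to a constant, the logarithm of $\det\Cov(X_2-aX_1,X_4-cX_3)$. This determinant equals $1/25$ at the true value $(a,c)=(1,1)$ and equals $1$ at $(-1,-1)$. On the line $a=0$ it equals $1+2(1+(1-c)^2)/25>1$. By Lemma \ref{lem:proper}, there is a non-global local minimum with $a<0$.

\subsection{Preliminary Definitions}

\begin{mydef}
A vertex \emph{returns} if it has a directed path to another vertex of its own c-component.
\end{mydef}

\begin{mydef}
A \emph{subdivided instrument} consists of an edge $e$, of the form $w\to u$ or $w\leftrightarrow u$, together with a directed path $\pi$ and a bidirected path $\beta$ from $u$ to a vertex $v\neq u$. The paths share only their endpoints, and $w$ lies on neither. The instrument is \emph{exclusive} in $G$ if $w$ is not a descendant of $v$ and if, once $e$ is deleted, $w$ is neither a member nor a parent of the c-component of $v$.
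\end{mydef}

When both paths are single edges, this is the usual instrumental variable graph. In the Verma graph, $1\to2$, $2\to3\to4$ and $2\leftrightarrow4$ form an exclusive subdivided instrument.

\subsection{Models without Returns}

Graphs in which no vertex returns include seemingly unrelated regressions, covariance graphs, and cross-lagged panel models whose errors are correlated only within waves. For all of them, one absolute bound on the misfit gives uniqueness.

\begin{theorem}\label{thm:safe}
Suppose that no vertex of $G$ returns and that $F_S(\theta_0)\le1/100$ for some $\theta_0$. Then $F_S$ has exactly one stationary point, which is its global minimizer, and its sublevel sets are connected.
\end{theorem}
\begin{proof}
We write $\|\cdot\|$ for the Frobenius norm. Fix a c-component $C$ and let $Z=Pa(C)$. No vertex of $Z$ is in $C$ or descends from $C$. Put
\[
R=S_{CC}-S_{CZ}S_{ZZ}^{-1}S_{ZC},\qquad U=\big(S_{CZ}S_{ZZ}^{-1}-\Lambda_{ZC}^T\big)S_{ZZ}^{1/2}.
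\]
Then $U$ ranges over an affine space and $\hat S_C=R+UU^T$. Writing $\Omega$ for $\Omega_{CC}$, the term $f_C$ differs by a constant from
\[
g(U,\Omega)=\big[\tr(\Omega^{-1}R)-\log\det(\Omega^{-1}R)-|C|\big]+\|\Omega^{-1/2}U\|^2 .
\]
The sets $\{g\le\kappa\}$ are compact. Under $\theta_0$, the vector $X_Z$ is independent of $\epsilon_C$. So at $\theta_0$, $g$ is twice the mean divergence between the two conditional laws of $X_C$ given $X_Z$. By the chain rule, it is at most $F_S(\theta_0)\le1/100$.

Let $(U_1,\Omega_1)$ minimize $g$, and let $(U_2,\Omega_2)$ be any stationary point. Put $\Delta=U_2-U_1$ and $W=\Omega_2-\Omega_1$. Stationarity in these directions gives, for $i=1,2$,
\begin{equation}\label{eq:stat}
\tr(\Omega_i^{-1}U_i\Delta^T)=0,\qquad \tr\big(\Omega_i^{-1}(R+U_iU_i^T-\Omega_i)\Omega_i^{-1}W\big)=0 .
\end{equation}
These equations and the value of $g$ are invariant under a linear change of $X_C$. We may thus assume $\Omega_2=I$, and we write $Y=\Omega_1=I-W$.

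Let $\rho=\|Y^{-1/2}RY^{-1/2}-I\|$ and $\eta=\|Y^{-1/2}U_1\|$. Then $\eta\le1/10$. The eigenvalues $x$ of $Y^{-1}R$ satisfy $\sum(x-1-\log x)\le1/100$, and $x-1-\log x\ge(x-1)^2/(2\max(x,1))$. So each is at most $1.16$ and $\rho^2\le0.0232$. Hence $\rho+\eta^2\le1/6$.

We first show that $W$ is small. For $i=2$, \eqref{eq:stat} says that $U_2$ is orthogonal to $\Delta$, so $\|U_2\|^2\le\|U_1\|^2\le\eta^2\|Y\|_{op}$. It also says that
\begin{equation}\label{eq:W}
\|W\|^2=\tr\big((R-Y+U_2U_2^T)W\big).
\end{equation}
Therefore $\|W\|\le(\rho+\eta^2)\|Y\|_{op}\le(1+\|W\|)/6$, which gives $\|W\|\le1/5$. The eigenvalues of $Y$ lie in $[4/5,6/5]$, and $\|U_1\|,\|U_2\|\le1/8$.

We next show that $W=0$. The first equations in \eqref{eq:stat} give
\[
\|\Delta\|^2=-\tr(U_1\Delta^T)=\tr(WY^{-1}U_1\Delta^T),
\]
so $\|\Delta\|\le\|W\|/8$. Let $E=R+U_1U_1^T-Y$, so that $\|Y^{-1/2}EY^{-1/2}\|\le1/6$. The matrices $W$ and $Y$ commute, and $\tr(EWY^{-2})=0$ by \eqref{eq:stat}. Hence
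\[
\tr(EW)=\tr\big(EW(I-Y^{-2})\big)=-\tr\big(Y^{-1/2}EY^{-1/2}\,W^2(I+Y^{-1})\big)\le\tfrac38\|W\|^2 .
\]
Substituting in \eqref{eq:W},
\[
\|W\|^2=\tr(EW)+\tr\big((U_2U_2^T-U_1U_1^T)W\big)\le\big(\tfrac38+\tfrac1{32}\big)\|W\|^2 .
\]
Thus $W=0$ and $\Delta=0$.

By \eqref{eq:split}, $F_S$ has one stationary point and the sets $\{F_S\le\kappa\}$ are compact. Every component of a sublevel set contains a local minimizer, so there is at most one component.
\end{proof}

Suppose $S$ is computed from a normal sample with covariance $\Sigma(\theta_0)$. The law of $F_S(\theta_0)$ depends only on $p$ and the sample size, and it concentrates at zero as the sample grows. So the sample size needed for Theorem \ref{thm:safe} to apply with a given probability depends on neither the graph nor the true parameters.

\subsection{Subdivided Instruments}

A weak instrument can have either sign and imply nearly the same distribution; limits of this kind are familiar from Dufour (1997). The next theorem shows that the same ambiguity is present in a subdivided instrument, even when the model is globally identified, and that a barrier separates the two signs. Let $\theta_e$ denote the parameter of the edge $e$.

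\begin{theorem}\label{thm:trap}
Suppose that $G$ contains an exclusive subdivided instrument, and let $0<\delta<1/2$. There are $\theta^+,\theta^-\in\Theta(G)$ with $\theta^+_e>0>\theta^-_e$ such that, for all $S$ in a neighborhood of $\Sigma(\theta^+)$,
\[
F_S(\theta^+)<\delta,\qquad F_S(\theta^-)<\delta,\qquad\text{and}\qquad F_S(\theta)>1/2\ \text{ whenever }\theta_e=0 .
\]
In particular, $\{F_S<1/2\}$ is disconnected. If $G$ is globally identified and $\theta_0$ is close to $\theta^+$, then for all $S$ close to $\Sigma(\theta_0)$ there is a non-global local minimum with $\theta_e<0$ and $F_S<\delta$.
\end{theorem}
\begin{proof}
Write $\pi$ as $u=m_0\to\dots\to m_k=v$ and $\beta$ as $u=b_0\leftrightarrow\dots\leftrightarrow b_l=v$. Choose a topological order with $w$ before $v$. Let $b$ be the last vertex of $\beta$ in this order, so that $b\ne u$. Let $A$ consist of $b$ and all earlier vertices, and put $A'=A\setminus\{w,b\}$. The set $A$ contains $w$, $\pi$ and $\beta$.

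\emph{The barrier.} The inverse covariance matrix of $X_A$ is $(I-\Lambda_{AA})\Omega_{AA}^{-1}(I-\Lambda_{AA})^T$. As $b$ has no child in $A$, its $(b,w)$ entry is $\sum_{c\in A}(\Omega_{AA}^{-1})_{bc}(I-\Lambda)_{wc}$. If $\theta_e=0$, exclusivity makes every term vanish, so $X_w$ and $X_b$ are independent given $X_{A'}$. The divergence from $N(0,S)$ to any law with this independence is at least the corresponding conditional mutual information under $S$. Hence
\begin{equation}\label{eq:bar}
F_S(\theta)\ge-\log(1-r^2)\quad\text{whenever }\theta_e=0,
\end{equation}
where $r$ is the partial correlation of $X_w$ and $X_b$ given $X_{A'}$ under $S$.

\emph{The two parameter values.} Take independent standard normal variables $\zeta_x$ for $x\in V$, a number $s>0$ and a sign $\sigma$. Put $\tau_0=\sigma s\zeta_u$, $\tau_j=\zeta_{b_j}$ for $0<j<l$, and $\tau_l=s^2\zeta_v$. Define
\begin{align*}
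X_u&=\zeta_u+\sigma s\zeta_w, & X_{m_j}&=X_{m_{j-1}}+s^2\zeta_{m_j}\quad(0<j<k),\\
X_v&=\sigma sX_{m_{k-1}}+\tau_l-\tau_{l-1}, & X_{b_j}&=\tau_j-\tau_{j-1}\quad(0<j<l),
\end{align*}
and $X_x=\zeta_x$ for all other $x$, including $w$. The term $\sigma s\zeta_w$ is a direct effect if $e$ is directed, and part of $\epsilon_u$ otherwise. The errors are an invertible transformation of $\zeta$ and are correlated only along $\beta$ and $e$. So this defines $\theta^\sigma\in\Theta(G)$, with $\theta^\sigma_e=\sigma s$.

Now change variables, in a way that does not depend on $\sigma$:
\[
Y_b=s^{-2}\sum_{j=1}^lX_{b_j},\qquad Y_{m_j}=s^{-2}(X_{m_j}-X_{m_{j-1}})\quad(0<j<k),\qquad Y_x=X_x\ \text{ otherwise}.
\]
The first sum telescopes, giving $Y_b=\zeta_w+\zeta_v+\sigma s\sum_{0<j<k}\zeta_{m_j}$. As $s\to0$, we have $Y_w=\zeta_w$, $Y_{m_j}=\zeta_{m_j}$, $Y_b\to\zeta_w+\zeta_v$ and $Y_u\to\zeta_u$. If $l\ge2$, then
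\[
(X_{b_1},\dots,X_{b_l})\to(\zeta_{b_1},\ \zeta_{b_2}-\zeta_{b_1},\ \dots,\ -\zeta_{b_{l-1}}),
\]
and any $l-1$ of these limits are linearly independent. So $\Cov(Y)$ has the same positive definite limit for both signs. By invariance, $F_{\Sigma(\theta^+)}(\theta^-)\to0$.

The vectors $X_{A'}$ and $Y_{A'}$ have the same span, and $X_b$ equals $s^2Y_b$ modulo that span. In the limit, $Y_{A'}$ is independent of $(Y_w,Y_b)$. Under $\Sigma(\theta^+)$ we therefore have $r^2\to1/2$, and the bound \eqref{eq:bar} tends to $\log2>1/2$. Fixing a small $s$ gives the three inequalities at $S=\Sigma(\theta^+)$, and continuity extends them to a neighborhood.

If $G$ is globally identified, $F_S$ attains its minimum over $\{\theta_e\le0\}$ by Lemma \ref{lem:proper}. The value is below $\delta$, so $\theta_e<0$ there and the point is a local minimizer. For $S=\Sigma(\theta_0)$ with $(\theta_0)_e>0$, this value is positive while the global minimum is zero. Both minima are continuous in $S$, so the gap persists nearby.
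\end{proof}

The spurious minimum thus occurs for an open set of true parameters, with probability tending to one as the sample grows. The theorem applies to the Verma graph and to the ancestral graph with edges $1\to2\to4$ and $2\leftrightarrow3\leftrightarrow4$. Taking $k$ disjoint copies gives correctly specified, globally identified models on $4k$ variables with at least $2^k$ local minima.

\subsection{The Instrument Criterion}

A subdivided instrument that is not exclusive can be harmless. Adding $1\to4$ to the Verma graph, for instance, makes vertex $4$ removable, and the graph becomes safe for every $S$. The problem comes back as soon as that edge is deleted in order to test it. Once nested models are taken into account, the obstruction is exact.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}[(i)]
\item $G$ contains no subdivided instrument.
\item Every vertex that returns has no parent and exactly one sibling.
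\item For every subgraph $H$ and every $S$ that some parameter of $H$ fits with $F_S\le1/100$, the graph $H$ is safe for $S$ and its sublevel sets are connected.
\item Every subgraph $H$ is safe for every $S\in\mathcal M(H)$.
\item For every subgraph $H$ and every $S\in\mathcal M(H)$, the sublevel sets are connected.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $u$ return. Follow a directed path $\pi$ from $u$ until it first meets the c-component of $u$ again, at $v$. Let $\beta$ be a shortest bidirected path from $u$ to $v$. If $u$ has two siblings, one of them lies on neither path and completes a subdivided instrument. Suppose that $u$ has a parent $w$. By acyclicity, $w$ is not on $\pi$. If it is not on $\beta$, it completes a subdivided instrument. Otherwise it is an inner vertex of $\beta$. Then the edge $w\to u$, the part of $\beta$ between $w$ and $u$, and the other edge of $\beta$ at $w$ form one.

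(ii)$\Rightarrow$(iii). Condition (ii) passes to subgraphs, so we may take $H=G$. Let $u$ return, with sibling $b$. Then $b$ does not return, for otherwise the c-component would be $\{u,b\}$ and the path from $u$ would give $b$ a parent. For every returning $u$, replace $u\leftrightarrow b$ by $u\to b$, and call the result $G'$. The new edges start at vertices that have no parents and are now c-components by themselves. So $G'$ is acyclic and none of its vertices returns.

Since $X_u=\epsilon_u$ is correlated with no error other than $\epsilon_b$, the substitutions
\[
\lambda'_{ub}=\lambda_{ub}+\omega_{ub}/\omega_{uu},\qquad \omega'_{bb}=\omega_{bb}-\sum_u\omega_{ub}^2/\omega_{uu}
\]
preserve $\Sigma$. Here the sum runs over the returning siblings of $b$. They give a diffeomorphism $\Theta(G)\cong\Theta(G')\times\mathbb R^j$, where the second factor records $\lambda_{ub}$ for the edges $u\to b$ already in $G$. The function $F_S$ does not depend on that factor, so Theorem \ref{thm:safe} applies.

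Condition (iii) clearly implies (iv) and (v). Finally, suppose that (i) fails, and let $H$ have only the edges of one subdivided instrument. The instrument is exclusive in $H$, so (v) fails by Theorem \ref{thm:trap}. If $\pi$ or $\beta$ has more than one edge, then $H$ has no C-tree, and (iv) fails by the same theorem.

Otherwise $H$ is the instrumental variable graph, together with isolated vertices that we ignore. Its model contains every $S$ with $S_{wu}\ne0$, and it satisfies $\Sigma_{wv}=\lambda_{uv}\Sigma_{wu}$. Take $\theta_e=0$, $\lambda_{uv}=1$, $\omega_{ww}=\omega_{uu}=1$, $\omega_{uv}=-1$ and $\omega_{vv}=2$, so that $\Sigma=I$. Let $S$ have unit diagonal, $S_{uv}=0$ and $S_{wv}=-S_{wu}=1/2$. Then $S\in\mathcal M(H)$. At the chosen point, $dF_S=-\tr((S-I)\,d\Sigma)=d\Sigma_{wu}-d\Sigma_{wv}=0$. This stationary point is spurious, so (iv) fails.
\end{proof}

The instrumental variable graph also shows how the failure described by Chen (2015) can arise. Where $\theta_e\ne0$, its parametrization is a local diffeomorphism, so every stationary point there fits exactly. An exact fit has $\theta_e$ of the same sign as $S_{wu}$. The wrong-sign part of $\{F_S<1/2\}$ in Theorem \ref{thm:trap} therefore contains no stationary point. A continuous descent started there never reaches a solution, although the true parameters are identified.

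In two classes of graphs, no quantifier over subgraphs is needed.

\begin{corollary}\label{cor}
Call $G$ \emph{unimodal} if its sublevel sets are connected for every $S\in\mathcal M(G)$.
\begin{enumerate}[(a)]
\item Suppose that all c-components have at most two vertices. Then $G$ is unimodal if and only if $Pa(u)\subseteq Pa(v)$ whenever $u\leftrightarrow v$ and $u$ is an ancestor of $v$.
\item Suppose that each vertex with both a child and a sibling has a parent, outside its c-component, with no other child in that c-component. Then $G$ is unimodal if and only if no vertex returns.
\end{enumerate}
In both cases, a unimodal $G$ is safe for every $S$ that it fits with $F_S\le1/100$.
\end{corollary}
\begin{proof}
In (a), a vertex of $Pa(u)\setminus Pa(v)$ completes an exclusive subdivided instrument. In (b), so does the assumed parent of a returning vertex. Theorem \ref{thm:trap} then shows that $G$ is not unimodal.

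Conversely, (b) follows from Theorem \ref{thm:safe}. Under the condition in (a), each such $v$ is removable, and removing these vertices changes no ancestral relation. The resulting graph has no returning vertex. The removal maps are surjective submersions with affine fibers, so they carry both safety and connectedness back from Theorem \ref{thm:safe}.
\end{proof}

\section{Conclusion}

We have shown that, for recursive linear SEMs fitted by Gaussian ML, a recursive c-component decomposition decides which graphs are safe for all data. Among globally identified graphs, these are exactly the ones with a rational estimator. Under correct specification, a graph and its subgraphs are all safe exactly when there is no subdivided instrument. We have not characterized safety under correct specification for an arbitrary single graph, and we have not treated feedback loops or explicit latent variables.

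\section*{References}
\begin{description}
\item Am\'endola, C., Gustafsson, L., Kohn, K., Marigliano, O. and Seigal, A. (2024). Differential equations for Gaussian statistical models with rational maximum likelihood estimator. arXiv:2304.12054.
\item Bauschke, H., Wang, X., Ye, J. and Yuan, X. (2009). Bregman distances and Chebyshev sets. \emph{Journal of Approximation Theory} 159.
\item Chen, B. (2015). Decomposition and identification of linear structural equation models. arXiv:1508.01834.
\item Dagan, Y., Daskalakis, C. and Kandiros, A. V. (2022). EM's convergence in Gaussian latent tree models. arXiv:2211.11904.
\item Drton, M., Eichler, M. and Richardson, T. S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. \emph{Journal of Machine Learning Research} 10.
\item Drton, M., Fox, C., K\"aufl, A. and Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. \emph{Annals of Statistics} 47.
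\item Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. \emph{Annals of Statistics} 39, 865--886.
\item Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91.
\item Drton, M. and Richardson, T. S. (2008). Graphical methods for efficient likelihood inference in Gaussian covariance models. \emph{Journal of Machine Learning Research} 9.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.
\item Tian, J. (2005). Identifying direct causal effects in linear models. \emph{Proceedings of AAAI}.
\item Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. \emph{Proceedings of UAI}.
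\item Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{Journal of the Royal Statistical Society, Series B} 79.
\end{description}

\end{document}
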